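\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Short Proof of the Second-Order Capacity Bounds for Markov ON-OFF Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the second-order capacity theorem of Guo, Nakhleh, Hou, Kompella, and Kam. The theorem concerns an access point whose ON-OFF channels are driven by a finite Markov chain. It states that the variance-weighted-deficit (VWD) policy attains every target of delivery means and positive temporal variances that satisfies their outer bound, provided that the rate constraints of nonempty proper subsets of clients are strict. We replace the Lyapunov analysis of VWD by one deterministic induction, which bounds the imbalance of every subset of clients by a single-server queue plus a parabola. The queues do not depend on the scheduling decisions, and an elementary moment estimate for them completes the proof. The argument holds for real-valued targets and any tie-breaking rule.
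\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{here} is a mismatch between the second-order capacity theorem of Guo et al.~\cite{guo24,guo22} and its proof. The theorem is simple. It describes, up to boundary cases, the means and temporal variances of packet deliveries that can be provided over finite-state Markov ON-OFF channels, and it attains them by serving the ON client with the largest weighted deficit. The proof takes many steps. It computes the drift of a quadratic Lyapunov function, extends the drift over several slots, compares the policy with an auxiliary priority policy, and sums by parts over the sorted clients. It then applies the Foster-Lyapunov theorem, for which it needs irreducibility and assumes rational parameters. How much of this does the theorem require?

The difficulty comes from the feedback between deficits and priorities. While a set of clients ranks above all others, the service it receives is determined by the channels alone. The ranking, however, keeps changing, and it is correlated with the channels.

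We handle this feedback without probability, by proving one inequality for all subsets of clients at once. A subset that ranks on top evolves like a single-server queue. A subset that does not is dominated by an average of two neighboring subsets, and the concavity of a parabola then pays for the next slot. The use of a parabola is borrowed from the analysis of greedy carpool scheduling~\cite{ajtai,coppersmith}. What remains is a fourth-moment bound for a queue with negative drift.

This proves Theorems~1--3 of~\cite{guo24} with the same numbering. We use no lemma of that paper, no stability criterion, and no concentration inequality. We do not need its rationality assumption, and we obtain the limit of the second moments directly. Its positive-recurrence lemma is an intermediate step that we bypass and do not reprove.

The paper proceeds as follows. Section~\ref{sec:model} gives the model, and Section~\ref{sec:example} illustrates the idea with two clients. Section~\ref{sec:outer} recalls the outer bound. Section~\ref{sec:inner} contains the new proof of the inner bound. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

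\section{System Model}\label{sec:model}

We use the model of~\cite{guo24}. An access point (AP) serves the clients $\cN=\{1,\dots,N\}$ in slots $t=1,2,\dots$. The joint channel state $\xi(t)$ is a time-homogeneous Markov chain with finitely many states and any initial distribution. The indicator $X_n(t)$ that client $n$ is ON is a function of $\xi(t)$. For $S\subseteq\cN$, let $X_S(t):=\max_{n\in S}X_n(t)$, with $X_\emptyset(t):=0$.

As in~\cite{guo24}, the channels have constant almost sure means
\begin{equation}\label{eq:m}
m_S:=\lim_{T\to\infty}\frac1T\sum_{t=1}^T X_S(t),
\end{equation}
and, with $m:=m_{\cN}$, a temporal variance
\begin{equation}\label{eq:v}
v^2:=\lim_{T\to\infty}\frac1T E\Big[\Big(\sum_{t=1}^T X_{\cN}(t)-Tm\Big)^2\Big].
\end{equation}
These limits exist, for instance, whenever $\xi$ is irreducible. We delete the states that are almost surely never visited. By the Markov property, \eqref{eq:m} then holds from every initial state.

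The AP delivers one packet to an ON client in every slot that has such a client. Let $Z_n(t)$ indicate a delivery to client $n$. A \emph{target} consists of a mean $\mu_n$ and a variance $\sigma_n^2$ for each client, where $\sigma_n\ge0$. The \emph{deficit} of client $n$ is
\[
d_n(t):=t\mu_n-\sum_{\tau=1}^t Z_n(\tau).
\]
For $\mu$, $Z$, and $d$, and later for $w$ and $e$, a subscript $S$ denotes the sum over $n\in S$. Thus, under every policy,
\begin{equation}\label{eq:service}
Z_S(t)\le X_S(t),\qquad Z_{\cN}(t)=X_{\cN}(t).
\end{equation}

\begin{definition}[Second-order capacity region~\cite{guo24}]
A target is in the second-order capacity region if some policy ensures, for every $n$, that $d_n(T)/T\to0$ almost surely and $\lim_{T\to\infty}E[d_n(T)^2]/T\le\sigma_n^2$.
\end{definition}

We write $\|Y\|_p:=E[|Y|^p]^{1/p}$. If $\mu_{\cN}=m$, then $d_{\cN}(T)=Tm-\sum_{t=1}^T X_{\cN}(t)$ under every policy. In that case, \eqref{eq:m} and \eqref{eq:v} read
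\begin{equation}\label{eq:total}
\frac{d_{\cN}(T)}{T}\to0\ \text{ a.s.},\qquad
\frac{\|d_{\cN}(T)\|_2}{\sqrt T}\to v.
\end{equation}

\section{A Motivating Example}\label{sec:example}

Consider two clients with $\mu_1,\mu_2\ge0$, $\mu_1+\mu_2=m$, and $\mu_1<m_{\{1\}}$. Suppose the AP serves the ON client with the larger deficit, and let $G:=d_1-d_2$. If $G(t-1)>0$, then client~1 has priority, and $G$ changes by
\[
b(t):=\mu_1-\mu_2-2X_1(t)+X_{\cN}(t).
\]
Otherwise, $G(t)\le2$. By induction, $G(t)\le Q(t)+2$, where $Q(0)=0$ and $Q(t)=\max\{0,Q(t-1)+b(t)\}$. The queue $Q$ depends only on the channels, and its increments have mean $2(\mu_1-m_{\{1\}})<0$.

With more clients, a subset can lack priority even when its imbalance is large. We will therefore replace the constant~$2$ by an allowance that depends on the subset.

\section{The Outer Bound}\label{sec:outer}

For completeness, we first recall the necessary condition. Its proof is essentially that of~\cite{guo24}.

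\begin{theorem}\label{thm:outer}
Every target in the second-order capacity region satisfies $0\le\mu_S\le m_S$ for all $S\subseteq\cN$, $\mu_{\cN}=m$, and $\sum_n\sigma_n\ge v$.
\end{theorem}
\begin{proof}
Averaging \eqref{eq:service} over time gives the claims on the means. For the last claim, divide $\|d_{\cN}(T)\|_2\le\sum_n\|d_n(T)\|_2$ by $\sqrt T$ and use \eqref{eq:total}.
\end{proof}

\section{The Inner Bound and the VWD Policy}\label{sec:inner}

We now turn to the main theorem.

\begin{theorem}\label{thm:inner}
A target is in the second-order capacity region if
\begin{align}
&\mu_S<m_S\quad\text{for all }\emptyset\ne S\subsetneq\cN,\label{eq:c1}\\
&\mu_{\cN}=m,\label{eq:c2}\\
&\textstyle\sum_n\sigma_n\ge v,\label{eq:c3}\\
&\mu_n\ge0,\ \sigma_n>0\quad\text{for all }n.\label{eq:c4}
\end{align}
\end{theorem}

These conditions differ from those of Theorem~\ref{thm:outer} only on the boundary, and some such difference is unavoidable. Suppose that a fair coin turns exactly one of two clients ON in each slot. Then $v=0$, but each client has temporal variance $1/4$ under every policy.

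In slot $t$, the \emph{variance-weighted-deficit} (VWD) policy of~\cite{guo24} serves an ON client with the largest $d_n(t-1)/\sigma_n$. Ties may be broken in any way. Define the \emph{weight} and the \emph{imbalance} of client $n$ by
\[
w_n:=\frac{\sigma_n}{\sum_u\sigma_u},\qquad e_n(t):=d_n(t)-w_n d_{\cN}(t).
\]
Then $e_{\cN}(t)=0$, and VWD ranks the clients by $e_n(t-1)/w_n$. Our goal is to show that the imbalances are small, so that each client carries the fraction $w_n$ of the total deficit.

By \eqref{eq:service} and \eqref{eq:c2},
\begin{equation}\label{eq:step}
e_S(t)-e_S(t-1)=\mu_S-Z_S(t)-w_S\big(m-X_{\cN}(t)\big).
\end{equation}
When $S$ has priority, $Z_S(t)=X_S(t)$, and this increment equals
\[
a_S(t):=\mu_S-X_S(t)-w_S\big(m-X_{\cN}(t)\big).
\]
Both \eqref{eq:step} and $a_S(t)$ lie in $[-2,2]$. For each $S$, we define a queue by $Q_S(0):=0$ and
\[
Q_S(t):=\max\{0,\,Q_S(t-1)+a_S(t)\}.
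\]
Let $W(T)$ be the largest $Q_S(t)$ over all $S\subseteq\cN$ and $0\le t\le T$, and let $w_{\min}:=\min_n w_n$. We first bound the imbalances by these queues.

\begin{lemma}\label{lem:path}
Assume \eqref{eq:c2} and \eqref{eq:c4}. Fix a sample path and a horizon $T$, and let
\[
K:=\frac{W(T)+2}{w_{\min}^2},\qquad g(x):=Kx(1-x).
\]
Under VWD, for all $S\subseteq\cN$ and $0\le t\le T$,
\begin{equation}\label{eq:inv}
e_S(t)\le Q_S(t)+g(w_S).
\end{equation}
In particular, $|e_n(T)|\le W(T)+K/4$ for all $n$.
\end{lemma}
\begin{proof}
We use induction on $t$. For $t=0$, the left side is zero and the right side is nonnegative. Suppose that \eqref{eq:inv} holds for all subsets at time $t-1$, and fix $S$.

\emph{Case 1: $e_i(t-1)/w_i>e_j(t-1)/w_j$ for all $i\in S$ and $j\notin S$.} This includes $S=\emptyset$ and $S=\cN$. VWD serves a client in $S$ whenever one is ON, so
\begin{align*}
e_S(t)&=e_S(t-1)+a_S(t)\\
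&\le Q_S(t-1)+a_S(t)+g(w_S)\le Q_S(t)+g(w_S).
\end{align*}

\emph{Case 2: $e_i(t-1)/w_i\le e_j(t-1)/w_j$ for some $i\in S$ and $j\notin S$.} With $\lambda:=w_j/(w_i+w_j)$, this says that $\lambda e_i(t-1)\le(1-\lambda)e_j(t-1)$. Applying the induction hypothesis to $S\setminus\{i\}$ and $S\cup\{j\}$ gives
\begin{align*}
&e_S(t-1)\\
&\quad\le\lambda e_{S\setminus\{i\}}(t-1)+(1-\lambda)e_{S\cup\{j\}}(t-1)\\
&\quad\le W(T)+\lambda g(w_S-w_i)+(1-\lambda)g(w_S+w_j)\\
&\quad=W(T)+g(w_S)-Kw_iw_j\\
&\quad\le g(w_S)-2.
\end{align*}
The equality follows from $g(x+h)=g(x)+g'(x)h-Kh^2$, since $\lambda w_i=(1-\lambda)w_j$ and $\lambda w_i^2+(1-\lambda)w_j^2=w_iw_j$. The increment \eqref{eq:step} is at most $2$, so $e_S(t)\le g(w_S)$. This proves \eqref{eq:inv}.

For the last claim, apply \eqref{eq:inv} to $\{n\}$ and to $\cN\setminus\{n\}$, and use $e_{\cN\setminus\{n\}}=-e_n$ and $g\le K/4$.
\end{proof}

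Next, we bound the queues. This is the standard Chernoff argument for a queue with negative drift, and it does not involve the policy.

\begin{lemma}\label{lem:queue}
Assume \eqref{eq:c1}, \eqref{eq:c2}, and \eqref{eq:c4}. Then $\sup_t E[Q_S(t)^4]<\infty$ for every $S\subseteq\cN$.
\end{lemma}
\begin{proof}
For $S=\emptyset$ and $S=\cN$, we have $a_S\equiv0$ and $Q_S\equiv0$. Fix any other $S$, and let $A(s,t):=\sum_{\tau=s+1}^t a_S(\tau)$. Unrolling the recursion gives $Q_S(t)=\max_{0\le r\le t}A(t-r,t)$.

Let $E_x$ denote expectation when the chain starts from $\xi(1)=x$. By \eqref{eq:m} and bounded convergence, $E_x[A(0,k)]/k\to\mu_S-m_S<0$. There are finitely many states, so we can fix $k$ with $E_x[A(0,k)]<0$ for all $x$. Each function $\theta\mapsto E_x[\exp(\theta A(0,k))]$ then has value $1$ and a negative derivative at $\theta=0$. Hence, there are $\theta>0$ and $\rho\in(0,1)$ with
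\[
E_x[\exp(\theta A(0,k))]\le\rho\quad\text{for all }x.
\]

Split an interval of $r$ slots into $\lfloor r/k\rfloor$ blocks of length $k$ and a remainder, on which the sum of $a_S$ is at most $2k$. The Markov property, applied block by block, gives $E[\exp(\theta A(t-r,t))]\le\exp(2\theta k)\rho^{\lfloor r/k\rfloor}$. Bounding the maximum over $r$ by the sum, we obtain
\[
E[\exp(\theta Q_S(t))]\le\frac{k\exp(2\theta k)}{1-\rho}\quad\text{for all }t.
\]
The lemma follows because $(\theta y)^4\le24\exp(\theta y)$ for $y\ge0$.
\end{proof}

Together, the two lemmas show that VWD attains the target, which proves Theorem~\ref{thm:inner}.

\begin{theorem}\label{thm:vwd}
Assume \eqref{eq:c1}--\eqref{eq:c4}. Under VWD with any tie-breaking rule, for every $n$,
\begin{align*}
&\lim_{T\to\infty}\frac1T\sum_{t=1}^T Z_n(t)=\mu_n\quad\text{almost surely},\\
&\lim_{T\to\infty}\frac1T E\Big[\Big(\sum_{t=1}^T Z_n(t)-T\mu_n\Big)^2\Big]=(w_nv)^2\le\sigma_n^2.
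\end{align*}
\end{theorem}
\begin{proof}
Since $W(T)^4\le\sum_S\sum_{t=1}^T Q_S(t)^4$, Lemma~\ref{lem:queue} gives $E[W(T)^4]=O(T)$. Lemma~\ref{lem:path} then gives
\[
E[e_n(T)^4]=O(T).
\]
Hence, $\sum_T(e_n(T)/T)^4$ has finite expectation, and so $e_n(T)/T\to0$ almost surely. Also, $\|e_n(T)\|_2\le\|e_n(T)\|_4=O(T^{1/4})$.

Now use $d_n(T)=w_nd_{\cN}(T)+e_n(T)$. By \eqref{eq:total} and the triangle inequality, $d_n(T)/T\to0$ almost surely and $\|d_n(T)\|_2/\sqrt T\to w_nv$. Finally, $w_nv\le\sigma_n$ by \eqref{eq:c3}.
\end{proof}

We close with a remark on the order of limits. Theorem~3 of~\cite{guo24} places the limit inside the expectation. It refers to the limiting distribution given by the Markov central limit theorem, under which $d_{\cN}(T)/\sqrt T$ tends to a centered Gaussian with variance $v^2$. That form follows as well. Since $\|e_n(T)\|_2/\sqrt T\to0$, Slutsky's theorem shows that $d_n(T)/\sqrt T$ then tends to a centered Gaussian with variance $(w_nv)^2\le\sigma_n^2$.

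\section{Related Works}\label{sec:related}

The model, the VWD policy, the decomposition of the deficits into a common part and an imbalance, and Theorems~\ref{thm:outer}--\ref{thm:vwd} are due to Guo et al.~\cite{guo22,guo24}. Wang and Hou carry the framework to unreliable transmissions~\cite{wang25} and to multichannel networks~\cite{wang26}. All of these works use a quadratic Lyapunov function and positive recurrence. We treat only the ON-OFF model.

The smallness of the imbalances is a form of state space collapse. Stolyar~\cite{stolyar} proves such a collapse for max-weight scheduling through fluid limits, and Eryilmaz and Srikant~\cite{eryilmaz} do so through drift conditions. Singh, Hou, and Kumar~\cite{singh} use a drift estimate to control the differences between weighted debts almost surely. Sharifnassab, Tsitsiklis, and Golestani~\cite{sharif} separate the analysis of max-weight into a deterministic bound and a probabilistic estimate, as we do. Their bound covers general multi-hop networks and rests on a sensitivity theorem for subgradient dynamical systems. Our setting is narrower, and one induction suffices.

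The closest source of that induction is the carpool problem of Fagin and Williams~\cite{fagin}, in which a driver is chosen each day from the participants who show up. The greedy rule has unfairness at most $(N-1)/2$; see Ajtai et al.~\cite{ajtai} and Coppersmith et al.~\cite{coppersmith}. We take from this line of work the idea of bounding the total imbalance of any $k$ participants by a multiple of $k(N-k)$. In the carpool problem, only those present are charged, so the imbalance of a set with priority cannot grow. Under VWD, deficits also accrue during OFF slots, and this imbalance can grow. Lemma~\ref{lem:path} adapts the invariant by adding the queues $Q_S$, allowing unequal weights, and letting the sample path set the height of the parabola. The queue recursion and its solution as a maximum of partial sums are classical~\cite{lindley,loynes}.

\section{Conclusion}\label{sec:conclusion}

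We gave a short proof that VWD attains the inner bound \eqref{eq:c1}--\eqref{eq:c4} of the second-order capacity region for finite-state Markov ON-OFF channels. The policy is analyzed only in Lemma~\ref{lem:path}, which is deterministic. The strict rate constraints are used only in Lemma~\ref{lem:queue}, which concerns one queue at a time. Once these two steps are separated, the means and variances follow from a single fourth-moment bound.

\end{document}
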